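# When Can a Resampling Procedure Be Both Efficient and Robust?

Claude

*Autonomous unpublished manuscript*

Liu and Singh (1992) sorted resampling variance estimators in linear regression into an efficient type and a robust type, and asked for a procedure of both types. We determine when one exists. With a single bounded covariate there is none, unless the two types are already asymptotically equivalent. For $k$ covariates, with $k$ allowed to grow and the error measured in any seminorm, we give a necessary and sufficient condition. It is proved under fourth moment, Lindeberg and small leverage assumptions. For the standardized Frobenius norm, with $k\ge2$ and leverages $O(k/n)=o(1)$, the condition is that $k\to\infty$. In that case an explicit procedure equals the classical bootstrap with probability tending to one under i.i.d. errors, while its worst-case error under heteroscedasticity is, to first order, no larger than that of the jackknife.

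**1. Introduction.** The dispersion matrix of the least squares estimator can be estimated by the classical (residual) bootstrap of Efron (1979), by the jackknife [see Hinkley (1977)] or by the external (wild) bootstrap of Wu (1986), among other methods. Liu and Singh (1992) showed that, for a fixed number $k$ of covariates, each of the usual estimators has one of two linear representations. Those of type E have the smaller variance under i.i.d. errors, but are in general inconsistent under heteroscedasticity. Those of type R remain $\sqrt n$-consistent. Liu and Singh left open whether one procedure can have both virtues, and expected that an adaptive one would.

Later work has enlarged and refined the two classes. Chatterjee and Bose (2000) showed that a wide family of weighted bootstraps is of type R for fixed $k$ and is consistent when $k^2/n\to0$. Bose and Chatterjee (2002) compared second order terms. The cost of type R estimation was studied by Kauermann and Carroll (2001), and the bias of type E estimation for a given contrast by Hounyo (2026). Shao and Wu (1987) and Shao (1988) treat designs with small leverages. Cattaneo, Jansson and Newey (2018) and Dobriban and Su (2018) study robust estimators when $k$ is proportional to $n$. To our knowledge the question itself has remained unanswered.

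The purpose of this paper is to answer it. In the simple regression setting of Liu and Singh the answer is negative. Unless their deficiency factor tends to zero, every estimator of type E fails to be $\sqrt n$-consistent for almost every randomly drawn bounded sequence of variances. The answer changes when many variances and covariances are estimated together. We define a deficiency factor for an arbitrary design and seminorm. Under the moment, Lindeberg and leverage conditions of Section 3, a procedure of both types exists if and only if this factor tends to zero. Unlike the original factor, it can do so while type R is far less accurate than type E. On the way we extend the two representations to growing $k$. In the standardized Frobenius norm they hold for the classical bootstrap (with equal variances), the jackknife and the external bootstrap as soon as the largest leverage tends to zero.

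Several of the ideas are borrowed. Switching between two estimators is the device of Hodges [see Le Cam (1953)]. The price of doing well on a submodel has been studied by Bickel (1984), Brown and Low (1996) and Armstrong, Kline and Sun (2024). That this price can vanish in high dimensions under quadratic loss goes back to James and Stein (1961); see Ledoit and Wolf (2004) for covariance matrices. White (1980) tested homogeneity by comparing the two dispersion estimators, and Buja et al. (2019) calibrated such a test by permutation. Our lower bounds regard an i.i.d. sample as a heterogeneous sample with random parameters, as in Robbins (1956).

Section 2 contains the negative result for one covariate. Section 3 contains the representations, the adaptive procedure and the criterion for general linear models.

**2. The conflict between the two types in simple linear regression.** Let $Y_i=\beta x_i+e_i$, where the $e_i$ are independent with mean 0. The $x_i$ form a fixed sequence with $|x_i|\le c_1$ and $L_n=\sum_{i\le n}x_i^2\ge c_2n$ for large $n$, where $c_2>0$. Put $p_{ni}=x_i^2/L_n$. The variance of the least squares estimator is $v_n=L_n^{-1}\sum p_{ni}Ee_i^2$, always computed under the error law in force. The two representations of an estimator $V$ of $v_n$ can be written as

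$$\text{(a)}\quad L_nV=\frac1n\sum_{i=1}^ne_i^2+R_n,\qquad\qquad \text{(b)}\quad L_nV=\sum_{i=1}^np_{ni}e_i^2+R_n .$$

For bounded variances, Liu and Singh (1992, Theorems 1 and 2) prove (a) for the classical bootstrap $V_{\rm B}$, and (b) for the jackknife and the external bootstrap $V_{\rm ExB}$, with $R_n=O_p(n^{-1})$. Under i.i.d. errors the asymptotic variance of $\sqrt nL_n(V-v_n)$ is $\operatorname{Var}(e_1^2)$ in case (a) and $(1+D_n)\operatorname{Var}(e_1^2)$ in case (b). Here

$$D_n=n\sum p_{ni}^2-1=n\sum(p_{ni}-n^{-1})^2$$

is their deficiency factor. We call an estimator $T_n$ *$\sqrt n$-consistent* if $\sqrt nL_n(T_n-v_n)=O_p(1)$.

Fix $\beta$ and a nondegenerate law $G$ on a compact subinterval of $(0,\infty)$. Let $\eta_1,\eta_2,\dots$ be i.i.d. with mean 0, variance 1 and a finite fourth moment. For a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$, let $P_\sigma$ be the heterogeneous model $e_i=\sigma_i\eta_i$. Under the mixture $\bar P=\int P_\sigma\,dG^\infty(\sigma)$ the errors are i.i.d.

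THEOREM 1 (No procedure of both types). *Let $T_n$ be any sequence of estimators, possibly randomized.*

(i) *Suppose that $\limsup D_n>0$ and that $T_n$ satisfies* (a) *under $\bar P$ with $R_n=o_p(n^{-1/2})$. Then for $G^\infty$-almost every $\sigma$ there is a subsequence along which $\sqrt nL_n|T_n-v_n|\to\infty$ in $P_\sigma$-probability.*

(ii) *Let the $\eta_i$ be random signs. Suppose that $T_n$ is $\sqrt n$-consistent under $P_\sigma$ for all $\sigma$ in a set of positive $G^\infty$-measure. If $\sqrt nL_n(T_n-v_n)/\gamma_n$ converges in law to $N(0,1)$ under $\bar P$, for constants $\gamma_n>0$, then*

$$\liminf_n\frac{\gamma_n^2}{(1+D_n)\operatorname{Var}_{\bar P}(e_1^2)}\ge1 .$$

Some comments are in order before the proof. Part (i) concerns fixed sequences of variances, as in the original problem. It assumes no uniformity or regularity of $T_n$, and it allows normal $\eta_i$. Part (ii) shows that, at these symmetric error laws, no robust and asymptotically normal estimator recovers any fixed fraction of the type R variance.

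Part (i) is sharp in two respects. Let $T_n=V_{\rm B}$ if $\sqrt nL_n|V_{\rm ExB}-V_{\rm B}|\le t_n$, and $T_n=V_{\rm ExB}$ otherwise. Under i.i.d. errors with four moments, (a) and (b) show that the test statistic is $O_p((D_n+n^{-1})^{1/2})$. Hence $P(T_n=V_{\rm B})\to1$ whenever $t_n^2/(D_n+n^{-1})\to\infty$. Also, $\sqrt nL_n|T_n-V_{\rm ExB}|\le t_n$ always. So the divergence in (i) can be made arbitrarily slow. If $D_n\to0$, we may take $t_n\to0$ and obtain both types.

PROOF OF THEOREM 1. (i) Write $R_n=L_nT_n-n^{-1}\sum e_i^2$ under every law. Choose $c>0$ and $n_1<n_2<\cdots$ such that $D_n\ge c$ and $\bar P(\sqrt n|R_n|>1)\le2^{-j}$ at $n=n_j$. By Fubini's theorem, $\sum_jP_\sigma(\sqrt{n_j}|R_{n_j}|>1)<\infty$ for almost every $\sigma$. Under $P_\sigma$,

$$\sqrt nL_n(T_n-v_n)=\sqrt nR_n+n^{-1/2}\sum(e_i^2-\sigma_i^2)-S_n^0,\qquad S_n^0=\sqrt n\sum(p_{ni}-n^{-1})\sigma_i^2 .$$

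The first two terms are $O_p(1)$ along $n_j$. Under $G^\infty$, the sum $S_n^0$ has mean 0, variance $D_n\operatorname{Var}(\sigma_1^2)$, and independent terms that are uniformly $O(n^{-1/2})$. By the central limit theorem, the event $\{\limsup_jS^0_{n_j}\ge x\}$ has positive probability for every $x$. It is a tail event. Therefore $\limsup_jS_{n_j}^0=\infty$ for almost every $\sigma$, which proves (i).

(ii) Put

$$W_n=\sqrt n\Big(L_nT_n-\sum p_{ni}\sigma_i^2\Big),\qquad S_n=\sqrt n\sum p_{ni}(\sigma_i^2-E\sigma_1^2).$$

The normalized error $\sqrt nL_n(T_n-v_n)$ is $W_n$ under $P_\sigma$ and $W_n+S_n$ under $\bar P$. Since $e_i^2=\sigma_i^2$, the denominator in (ii) is $\omega_n^2=\operatorname{Var}S_n$, and $\omega_n^2\ge\omega^2=\operatorname{Var}(\sigma_1^2)>0$. By hypothesis there is an integer $K$ for which

$$A=\{\sigma:\ P_\sigma(|W_n|\le K)\ge1/2\text{ for all }n\ge K\}$$

has positive measure.

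The convergence of $S_n/\omega_n$ to $N(0,1)$ persists conditionally on $A$ [cf. Rényi (1958)]. Indeed, it persists conditionally on any event determined by finitely many $\sigma_i$, and such events approximate $A$ in measure. Thus, for every $x$,

$$\liminf_n\bar P(W_n+S_n>x\omega_n-K)\ge\tfrac12G^\infty(A)\{1-\Phi(x)\}.$$

Suppose that $\gamma_n\le\theta\omega_n$ infinitely often, with $\theta<1$. For $x>K/\omega$ the left side is then at most $1-\Phi((x-K/\omega)/\theta)$. This is a contradiction for large $x$. □

**3. Procedures of both types in general linear regression.** Let $Y=X\beta+e$, where $X$ is an $n\times k$ matrix of rank $k$ with rows $x_i'$, and $k$ may depend on $n$. Put $L=X'X$, $H=XL^{-1}X'$ and $Q=I-H$. The residual vector is $r=Qe$. The leverages are $h_i=H_{ii}$, and we assume throughout that $h=\max h_i\le1/4$. Note that $k/n\le h$. The dispersion matrix of the least squares estimator is

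$$v=\sum\sigma_i^2w_i,\qquad\text{where } \sigma_i^2=Ee_i^2,\quad w_i=L^{-1}x_ix_i'L^{-1},\quad \sum w_i=L^{-1}.$$

We write $\circ$ for the entrywise product. For $u\in\mathbb R^n$, we write $|u|$, $|u|_\infty$ and $\bar u$ for the Euclidean norm, the maximum norm and the average of the coordinates. Let $\xi=e\circ e$.

Fix a random variable $\zeta_1\ge1$ with $E\zeta_1^2<\infty$. Let $\mathscr F$ be the set of laws with mean 0 such that $P(e_1^2>t)\le P(\zeta_1>t)$ for all $t$. Any family of centered laws with a bounded moment of order greater than four lies in such a set. Let $\mathscr P$ consist of all models with arbitrary $\beta$ and independent errors whose laws are in $\mathscr F$. A *homogeneous law* is one under which the errors are i.i.d. from a fixed $F\in\mathscr F$ with positive variance.

Below, $\zeta$ is a vector of $n$ independent copies of $\zeta_1$, $\varepsilon$ is a vector of independent random signs, and $\pi$ is a uniform random permutation. They are independent of each other, and $\varepsilon$ and $\pi$ are independent of the data. We put $u_\pi=(u_{\pi(1)},\dots,u_{\pi(n)})'$.

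Estimation error is measured in a seminorm $\|\cdot\|$ on symmetric matrices. It may depend on $n$ and $X$, and we assume that it does not vanish at every $w_i$. It is *Euclidean* if its square is a quadratic form. Define

$$N(u)=\Big\|\sum u_iw_i\Big\|,\qquad N_0(u)=N(u-\bar u\mathbf 1),\qquad d_i=\|w_i-L^{-1}/n\|,$$

$$m^2=EN(\varepsilon)^2,\qquad M^2=EN(\varepsilon\circ\zeta)^2,\qquad b^2=E\max_id_i^2\zeta_i^2,$$

$$s=\max_{|u|\le1}N(u),\qquad s_0=\max_{|u|\le1}N_0(u).$$

We verify before the proofs that

$$s_0\le s\le m\le M,\qquad \|L^{-1}\|\le s\sqrt n,\qquad \tfrac14M^2\le\sup_{\mathscr P}EN(\xi-E\xi)^2\le4M^2 .\tag{3.1}$$

Thus $M$ is the worst-case size of the leading term of a type R error. The analogue of $\sqrt n$-consistency is an error that is $O_p(M)$ uniformly on $\mathscr P$. The ratio $s_0/M$ will serve as the *deficiency factor*, and $b=o(M)$ as the Lindeberg condition.

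Finally, define

$$\rho_0=\begin{cases}\sqrt h,&\text{if }\|\cdot\|\text{ is within a fixed factor of a Euclidean seminorm},\\ \sqrt h\,\log(2n)\,E|\zeta|_\infty,&\text{in general.}\end{cases}\tag{3.2}$$

When $k$ is bounded, the first case covers every seminorm, by John's ellipsoid theorem. The constants $C$ below depend only on the law of $\zeta_1$ and, in the first case, on the fixed factor. The procedures are as follows.

3.1. *The efficient estimator* (E). Let $\hat\sigma^2=|r|^2/(n-k)$ and $V_{\rm E}=\hat\sigma^2L^{-1}$. This is the classical bootstrap estimator when one resamples from the $2n$ values $\pm r_i\sqrt{n/(n-k)}$.

3.2. *The robust estimators* (R). These have the form $V_{\rm R}=\sum z_iw_i$. We allow two kinds of $z$, each with its own remainder rate $\rho$.

The *ordinary* choices are $z_i=c_ir_i^2$ with $c_i=1$, $(1-h_i)^{-1}$ or $(1-n^{-1})(1-h_i)^{-2}$. They give, respectively, the external bootstrap, the weighted jackknife of Wu (1986) and the standard delete-1 jackknife. For them we set

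$$\rho=\rho_0+(s/m)\Big(\sum h_i^2\Big)^{1/2}.$$

The *corrected* choice is $z=\Gamma^{-1}(r\circ r)$ with $\Gamma=Q\circ Q$, and for it we set $\rho=\rho_0$. This is the unbiased estimator of Hartley, Rao and Kiefer (1969). It is also the limit of repeated bias corrections of the external bootstrap estimator [see Cribari-Neto, Ferrari and Cordeiro (2000)].

3.3. *The adaptive estimator* (A). For $u\in\mathbb R^n$, let $q_\alpha(u)$ be the smallest $t$ such that $P_\pi(N_0(u_\pi)>t)\le\alpha$. For $0<\alpha<1/2$ and any of the above choices of $z$, define

$$V_{\rm A}=\begin{cases}V_{\rm E},&\text{if }\|V_{\rm R}-V_{\rm E}\|\le q_\alpha(z)+\alpha\hat\sigma^2m,\\ V_{\rm R},&\text{otherwise.}\end{cases}$$

Given $\alpha$, this depends only on the data and the seminorm. As is usual in bootstrap theory, we treat the resampling quantities $q_\alpha(z)$ and $m$ as computed exactly.

THEOREM 2 (The representations for growing $k$). (i) *For every model in $\mathscr P$ with equal variances,*

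$$E\|V_{\rm E}-\bar\xi L^{-1}\|\le C\sqrt{h/n}\,\|L^{-1}\|.$$

(ii) *Let $\delta=z-\xi$. For every model in $\mathscr P$,*

$$E\Big\|V_{\rm R}-\sum\xi_iw_i\Big\|=EN(\delta)\le C\rho m,\qquad EN_0(\delta_\pi)\le C\rho m .$$

*In the first case of* (3.2), *these bounds also hold in root mean square.*

(iii) *If the seminorm is Euclidean and $e\sim N(0,\sigma^2I)$, then every function $T$ of the residuals satisfies*

$$E\Big\|T-\sum\xi_iw_i\Big\|^2\ge2\sigma^4\sum h_i\|w_i\|^2.$$

THEOREM 3 (The adaptive estimator). (i) *Under a homogeneous law with variance $\sigma^2$,*

$$P(V_{\rm A}\ne V_{\rm E})\le2\alpha+\frac{C\rho}{\alpha^2\sigma^2}+\frac C{n\sigma^4}.$$

(ii) *For every model in $\mathscr P$ there is a random variable $U\ge0$ with $EU\le C\{s+(\alpha+\rho/\alpha)m\}$ such that*

$$\|V_{\rm A}-v\|\le\max\{\|V_{\rm R}-v\|,\ q_{\alpha/2}(\xi)+U\}.$$

THEOREM 4 (The price of efficiency). *Fix $\beta$, and let $P_F$ denote i.i.d. errors from a symmetric law $F$. Let $T$ be any estimator, let $t,t_0\ge0$, and put*

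$$p=P_F(N_0(\xi)\ge t),\qquad p_0=P_F(\|T-\bar\xi L^{-1}\|>t_0).$$

*If $p>0$, there are $\sigma_1,\dots,\sigma_n$ in the support of $|e_1|$ such that, in the model $e_i=\sigma_i\varepsilon_i$,*

$$P(\|T-v\|\ge t-t_0)\ge1-p_0/p.$$

These finite sample bounds lead to our main result.

THEOREM 5 (When both types can be had). *Suppose that $\rho\to0$ and $b=o(M)$. The following statements are equivalent.*

(i) $s_0/M\to0$.

(ii) *For some $\alpha=\alpha_n\to0$, we have $P(V_{\rm A}=V_{\rm E})\to1$ under every homogeneous law, and $\|V_{\rm A}-v\|=O_p(M)$ uniformly on $\mathscr P$.*

(iii) *Some estimator $T$ has $\|T-V_{\rm E}\|=o_p(M)$ under every homogeneous law, and $\|T-v\|=O_p(M)$ uniformly on $\mathscr P$.*

*When they hold,* (ii) *is true for every sequence with*

$$\alpha_n\to0,\qquad\alpha_n\ge\max\{\rho^{1/3},\ (s_0^2+bM)^{1/2}/M\}.\tag{3.3}$$

*If moreover $s=o(M)$, then under* (3.3), *uniformly on $\mathscr P$,*

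$$\|V_{\rm A}-v\|\le\max\{\|V_{\rm R}-v\|,\ N(\xi_\pi-E\xi_\pi)\}+o_p(M).\tag{3.4}$$

The second entry of the maximum in (3.4) is the leading term of the type R error when the same errors are assigned to the design points at random. For Euclidean seminorms both entries can be evaluated. Let $\kappa_F^2=\operatorname{Var}_F(e_1^2)$ and $\kappa=\sup_{F\in\mathscr F}\kappa_F$.

THEOREM 6 (No loss in the constant). *Let the seminorm be Euclidean, with $\rho\to0$ and $s=o(m)$. Then the hypotheses and statements of Theorem 5 hold. Let $\alpha_n$ satisfy* (3.3).

(i) *Uniformly on $\mathscr P$, $\|V_{\rm A}-v\|\le(\kappa+o_p(1))m$. Under every homogeneous law, $\|V_{\rm A}-v\|=O_p(\|L^{-1}\|/\sqrt n)=o_p(m)$.*

(ii) *Under the homogeneous law $F$, $\|V_{\rm R}-v\|=(\kappa_F+o_p(1))m$.*

(iii) *Suppose that $\zeta_1$ is a constant, so that the errors are bounded. If $\|T-V_{\rm E}\|=o_p(m)$ under every homogeneous law, then $\|T-v\|\ge(\kappa-o_p(1))m$ along some sequence of models in $\mathscr P$.*

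We discuss some consequences before turning to the proofs. In the first case of (3.2) we have $\sum d_i^2\le Cm^2$. So for every $t$,

$$b^2\le t^2\max d_i^2+Cm^2E[\zeta_1^2;\ \zeta_1>t].\tag{3.5}$$

The Lindeberg condition then reduces to $\max d_i=o(M)$. Since $d_i\le s_0$, it is automatic when $s_0/M\to0$.

Consider first a single linear combination $a'\beta$, with $\|A\|=|a'Aa|$. Then $s=m$ and $s_0^2/m^2=D/(1+D)$, where $D$ is the squared coefficient of variation of the numbers $(a'L^{-1}x_i)^2$. This $D$ is the deficiency factor of Liu and Singh. Under the hypotheses of Theorem 5, both types can be had only if $D\to0$, whatever the value of $k$.

The conclusion is different for the whole matrix.

COROLLARY. *Let $\|A\|$ be the Frobenius norm of $L^{1/2}AL^{1/2}$. Suppose that $k\ge2$, $h=O(k/n)$ and $k/n\to0$. For each choice of $z$, the statements of Theorem 5 hold if and only if $k\to\infty$. In that case Theorem 6 applies, with $m\asymp k/\sqrt n$ and $\|L^{-1}\|/\sqrt n=\sqrt{k/n}$.*

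PROOF. The Gram matrix of the $w_i$ is $H\circ H$, whose entries are nonnegative with row sums $h_i$. Hence

$$s^2\le h,\qquad k^2/n\le m^2=\sum h_i^2\le hk,\qquad M^2=m^2E\zeta_1^2.$$

It follows that $\rho\le2\sqrt h$ and $s^2/m^2=O(1/k)$. Also $d_i\le h+\sqrt k/n=o(m)$, so $b=o(M)$ by (3.5).

Conversely, the map $u\mapsto\sum u_i(w_i-L^{-1}/n)$ has rank at most $k^2$, operator norm $s_0$ and squared Hilbert–Schmidt norm $\sum d_i^2=m^2-k/n\ge m^2/2$. Thus $s_0^2/m^2\ge1/(2k^2)$. □

So, as $k\to\infty$, the adaptive estimator built on the ordinary jackknife has a first order worst-case error no larger than that of the jackknife. Under a homogeneous law with $\kappa_F>0$, it is more accurate than the jackknife by a factor of order $\sqrt k$.

The bound $\rho\le2\sqrt h$ used no balance of the design. In this norm, then, the jackknife and the external bootstrap have the type R representation whenever $h\to0$. If all leverages are of the same order, Theorem 2(iii) shows that no function of the residuals has a mean square remainder of smaller order.

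One may also take the largest standardized error over all linear combinations,

$$\|A\|=\sup_{a\ne0}|a'Aa|/a'L^{-1}a.$$

This is the operator norm of $L^{1/2}AL^{1/2}$. Here $ns^2$ is the largest value of $1+D$ over all $a$. We have $d_i\le h$, and comparison with the Frobenius norm gives $m^2\ge k/n$. Suppose that $\zeta_1$ has an exponential tail, which allows normal errors, and that $h=O(k/n)$ and $k(\log n)^4/n\to0$. Then $\rho_0=O(\sqrt h\log^2n)\to0$ and $b=O(h\log n)=o(m)$. With the corrected $z$, the estimator $V_{\rm A}$ is therefore of both types, and satisfies (3.4), as soon as $\sup_a(1+D)=o(k)$.

We now turn to the proofs. Let $\mathscr A$ be the set of vectors $(f(w_1),\dots,f(w_n))'$, where $f$ ranges over the linear functionals with $|f|\le\|\cdot\|$. Let $\mathscr A_0=\{a-\bar a\mathbf 1:a\in\mathscr A\}$. By the Hahn–Banach theorem,

$$N(u)=\max_{a\in\mathscr A}a'u,\qquad N_0(u)=\max_{a\in\mathscr A_0}a'u.$$

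Hence $s=\max_{\mathscr A}|a|$, $s_0=\max_{\mathscr A_0}|a|$ and $d_i=\max_{\mathscr A_0}|a_i|$. For a model in $\mathscr P$, the quantile coupling lets us assume that $\xi_i\le\zeta_i$ for all $i$.

We use two standard inequalities, valid for any seminorm $N$ on $\mathbb R^n$ and $p=1,2$ [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.4]. *Symmetrization* states that $EN(Z-EZ)^p\le2^pEN(\varepsilon\circ Z)^p$ when $Z$ has independent coordinates. *Contraction* states that $EN(\varepsilon\circ u)^p\le EN(\varepsilon\circ\tilde u)^p$ when $|u_i|\le|\tilde u_i|$ for all $i$.

Contraction gives $m\le M$, and the two inequalities together give the last upper bound in (3.1). For the matching lower bound, take symmetric errors with $\xi=(\zeta+\varepsilon\circ\zeta)/2$. Changing the sign of $\varepsilon$ preserves the law of $\xi$ and changes $\xi$ by $\varepsilon\circ\zeta$, so the triangle inequality gives $M^2\le4EN(\xi-E\xi)^2$. Testing against a single $a\in\mathscr A$ gives $s\le m$ and $s^2E\zeta_1^2\le M^2$. The inequalities $s_0\le s$ and $\|L^{-1}\|=N(\mathbf 1)\le s\sqrt n$ follow from the definitions. This proves (3.1). Since $N_0(u)\le N(u)+|\bar u|s\sqrt n$, we also have

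$$EN_0(\varepsilon\circ\zeta)^2\le4M^2.\tag{3.6}$$

PROOF OF THEOREM 2. (i) For a symmetric matrix $A$, independence gives $\operatorname{Var}(e'Ae)\le C\operatorname{tr}A^2$. In particular,

$$\operatorname{Var}\hat\sigma^2\le C/n\quad\text{on }\mathscr P.\tag{3.7}$$

Now $\hat\sigma^2-\bar\xi=e'Ae/(n-k)$ with $A=(k/n)I-H$, and $\operatorname{tr}A=0$, $\operatorname{tr}A^2\le k$. With equal variances this yields $E(\hat\sigma^2-\bar\xi)^2\le Ck/n^2\le Ch/n$.

(ii) We begin with the corrected $z$. We have $\Gamma=I-2\operatorname{diag}(h_i)+H\circ H$, and $H\circ H$ is nonnegative definite. The entries of $\Gamma$ are nonnegative, with row sums $1-h_i$. So the eigenvalues of $\Gamma$ lie in $[1-2h,1]$.

For $a\in\mathbb R^n$ we have $a'z=e'Ae$ with $A=Q\operatorname{diag}(\Gamma^{-1}a)Q$. The diagonal of $A$ is $a$, and $\operatorname{tr}A^2=a'\Gamma^{-1}a$. Therefore

$$E(a'\delta)^2=2\sum_{j\ne l}A_{jl}^2\sigma_j^2\sigma_l^2\le Ca'(\Gamma^{-1}-I)a\le Ch|a|^2.\tag{3.8}$$

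Similar calculations appear in Cattaneo, Jansson and Newey (2018) and Dobriban and Su (2018).

For a Euclidean seminorm, $N(u)^2=\sum_l(a_l'u)^2$ for vectors $a_l$ with $\sum|a_l|^2=m^2$. Thus (3.8) gives $EN(\delta)^2\le Chm^2$. It also gives $E|\delta|^2\le Chn$. The variance formula for a linear permutation statistic gives

$$E_\pi N_0(u_\pi)^2=\frac{\sum d_i^2}{n-1}\sum(u_i-\bar u)^2\le\frac{m^2}{n-1}\sum(u_i-\bar u)^2,\tag{3.9}$$

so $EN_0(\delta_\pi)^2\le Chm^2$. This settles the first case of (3.2).

For a general seminorm, let $A$ be a fixed $n\times n$ matrix and let $g$ be a standard normal vector. Then

$$\begin{aligned}EN(Ae)&\le2E|e|_\infty\,EN(A\varepsilon)\le CE|e|_\infty\,EN(Ag)\\&\le C\|A\|_{\rm op}E|e|_\infty\,EN(g)\le C\|A\|_{\rm op}E|e|_\infty\sqrt{\log(2n)}\;m.\end{aligned}\tag{3.10}$$

The first step is symmetrization and contraction. The second is Jensen's inequality over the absolute values of the $g_i$, and the last is contraction. The third is Jensen's inequality again: if $\|A\|_{\rm op}\le1$, then $g$ has the law of $Ag$ plus an independent centered normal vector.

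Next, $\delta=\Gamma^{-1}B(e,e)$, where

$$B(e,\tilde e)=(Qe)\circ(Q\tilde e)-\Gamma(e\circ\tilde e).$$

The $i$th coordinate of $B(e,\tilde e)$ is $\sum_{j\ne l}Q_{ij}Q_{il}e_j\tilde e_l$, so there are no diagonal terms. Let $\tilde e$ be an independent copy of $e$. The decoupling inequality [de la Peña and Giné (1999), Theorem 3.1.1] gives $EN(\delta)\le CEN(\Gamma^{-1}B(e,\tilde e))$. Moreover,

$$B(e,\tilde e)=(I-\Gamma)\operatorname{diag}(\tilde e)\,e-\operatorname{diag}(He)\,\tilde e-\operatorname{diag}(H\tilde e)Q\,e .$$

In each term the matrix is independent of the vector on which it acts. After multiplication by $\Gamma^{-1}$, the three matrices have operator norms at most $4h|\tilde e|_\infty$, $2|He|_\infty$ and $2|H\tilde e|_\infty$.

Since $\sum_jH_{ij}^2\le h$, symmetrization and Hoeffding's inequality give $E|He|_\infty\le C\sqrt{h\log(2n)}\,E|e|_\infty$. Also $(E|e|_\infty)^2\le E|\zeta|_\infty$. Applying (3.10) conditionally to each term, we obtain $EN(\delta)\le C\rho_0m$.

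The same argument applies with $|\cdot|_\infty$ in place of $N$ and 1 in place of $m$, and gives $E|\delta|_\infty\le C\rho_0$. Lemma 1(i) below then shows that $EN_0(\delta_\pi)\le C\rho_0m$.

Now let $\tilde z$ be an ordinary choice, with $z$ still the corrected one. Then

$$\tilde z_i-z_i=(c_i-1)r_i^2+((\Gamma-I)z)_i .$$

Here $|c_i-1|\le4h_i+n^{-1}$ and $Er_i^4\le C$. The $i$th row of $\Gamma-I$ has absolute sum at most $3h_i$, and $\max_jEz_j^2\le C$ by (3.8). Since $\sum h_i^2\ge1/n$, it follows that $E|\tilde z-z|^2\le C\sum h_i^2$. Both $N(u)$ and $N_0(u_\pi)$ are at most $s|u|$, which completes (ii).

(iii) We may take $\sigma=1$. Then $e=r+He$, where $He\sim N(0,H)$ is independent of $r$. With $A=\operatorname{diag}(a)$,

$$\begin{aligned}E\operatorname{Var}(a'\xi\mid r)&=4\operatorname{tr}(AHAQ)+2\operatorname{tr}(AHAH)\\&\ge2\operatorname{tr}(AHA)=2\sum h_ia_i^2 ,\end{aligned}$$

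because both traces in the first line are nonnegative and $Q+H=I$. Summing over the vectors $a_l$ used above gives the result. □

Let $\mu(u)$ and $\tau(u)^2$ be the mean and variance of $N_0(u_\pi)$ over $\pi$.

LEMMA 1. (i) *For every $u\in\mathbb R^n$, $\mu(u)\le4EN(\varepsilon\circ u_\pi)\le4m|u|_\infty$.*

(ii) *For every model in $\mathscr P$, $E\mu(\xi)\le4M$ and $E\tau(\xi)^2\le2s_0^2E\zeta_1^2+16bM$.*

PROOF. (i) Let $J$ be a uniform random pairing of $\{1,\dots,n\}$, independent of $\pi$. We view $J$ as an involution, with one fixed point if $n$ is odd. Put $\Delta=u_\pi-u_{\pi J}$. Then $E(\Delta\mid\pi)=c(u_\pi-\bar u\mathbf 1)$, where $c=1$ for odd $n$ and $c=n/(n-1)$ for even $n$. By Jensen's inequality, $\mu(u)\le EN(\Delta)$.

Given $J$, exchanging the values of $\pi$ within a pair preserves the law of $\pi$ and changes the signs of those two coordinates of $\Delta$. We may therefore attach an independent random sign to each pair. Split $\Delta$ into the part on the first members of the pairs and the part on the second members. Within each part the signs are independent, so contraction gives $EN(\Delta)\le2EN(\varepsilon\circ\Delta)$. This is at most $4EN(\varepsilon\circ u_\pi)$, because $\pi J$ is uniform. The second inequality in (i) is contraction.

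(ii) The first bound follows from (i) and contraction, since $\xi_i\le\zeta_i$ and $\zeta_\pi$ has the law of $\zeta$.

The random transposition walk has spectral gap $2/n$ [Diaconis and Shahshahani (1981)]. Equivalently, every real function $\phi$ of a permutation satisfies

$$\operatorname{Var}\phi(\pi)\le\frac1{2n}\sum_{i,j}E\{\phi(\pi)-\phi(\pi^{ij})\}_+^2,$$

where $\pi^{ij}$ is $\pi$ with its values at $i$ and $j$ exchanged. Take $\phi(\pi)=N_0(\xi_\pi)=a'\xi_\pi$, where $a\in\mathscr A_0$ is a maximizer at $\pi$. Since the $\xi_i$ are nonnegative,

$$\{\phi(\pi)-\phi(\pi^{ij})\}_+^2\le(a_i-a_j)^2(\xi_{\pi(i)}^2+\xi_{\pi(j)}^2).$$

As $\sum a_j=0$, we have $\sum_j(a_i-a_j)^2=na_i^2+|a|^2$. Summing, replacing $\xi$ by $\zeta$ and taking expectations gives

$$E\tau(\xi)^2\le s_0^2E\zeta_1^2+E\max_{\mathscr A_0}\sum a_i^2\zeta_i^2\le2s_0^2E\zeta_1^2+2E\max_{\mathscr A_0}\Big|\sum\varepsilon_ia_i^2\zeta_i^2\Big|,$$

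the last step by symmetrization.

By Theorem 4.12 of Ledoux and Talagrand (1991), if $\psi$ is $\lambda$-Lipschitz with $\psi(0)=0$, then

$$E\sup_t\Big|\sum\varepsilon_i\psi(t_i)\Big|\le2\lambda E\sup_t\Big|\sum\varepsilon_it_i\Big|$$

over any bounded set of vectors $t$. Apply this given $\zeta$, with $t_i=a_i\zeta_i$, $\lambda=2\max d_i\zeta_i$ and $\psi(x)=\min(x^2,\lambda^2/4)$. The last term in the bound for $E\tau(\xi)^2$ is then at most $8E[\max_id_i\zeta_i\cdot N_0(\varepsilon\circ\zeta)]$. By the Cauchy–Schwarz inequality and (3.6), this is at most $16bM$. □

PROOF OF THEOREM 3. The union bound and the inequalities of Markov and Chebyshev give

$$q_{2\alpha}(u\pm\tilde u)\le q_\alpha(u)+q_\alpha(\tilde u),\qquad q_\alpha(u)\le\frac{\mu(u)}\alpha,\qquad q_\alpha(u)\le\mu(u)+\frac{\tau(u)}{\sqrt\alpha}.\tag{3.11}$$

(i) Let $Z=q_\alpha(\delta)+N(\delta)+\|V_{\rm E}-\bar\xi L^{-1}\|$. By Theorem 2, (3.1) and (3.11), $EZ\le C\rho m/\alpha$.

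The vector $\xi$ is exchangeable and $q_{2\alpha}$ is a symmetric function. Hence $N_0(\xi)\le q_{2\alpha}(\xi)$ with probability at least $1-2\alpha$. On that event,

$$\|V_{\rm R}-V_{\rm E}\|\le N_0(\xi)+N(\delta)+\|V_{\rm E}-\bar\xi L^{-1}\|\le q_\alpha(z)+Z.$$

So $V_{\rm E}$ is then chosen unless $\hat\sigma^2<\sigma^2/2$ or $Z>\alpha\sigma^2m/2$. By (3.7) and Markov's inequality, these events have probabilities at most $C/(n\sigma^4)$ and $C\rho/(\alpha^2\sigma^2)$.

(ii) The point is that the bias of $V_{\rm E}$ can be measured in one nonrandom direction, in which the noise of $V_{\rm R}$ has size $s$ rather than $M$. Let $\theta=v-EV_{\rm E}$. Choose a linear functional $f$ with $|f|\le\|\cdot\|$ and $f(\theta)=\|\theta\|$. Applying $f$ to

$$\theta=(V_{\rm R}-V_{\rm E})-(V_{\rm R}-v)+(V_{\rm E}-EV_{\rm E})$$

and using $\|V_{\rm E}-v\|\le\|\theta\|+\|V_{\rm E}-EV_{\rm E}\|$, we get

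$$\|V_{\rm E}-v\|\le\|V_{\rm R}-V_{\rm E}\|+|f(V_{\rm R}-v)|+2\|V_{\rm E}-EV_{\rm E}\|.$$

When $V_{\rm E}$ is chosen, (3.11) shows that the right side is at most $q_{\alpha/2}(\xi)+U$, where

$$U=q_{\alpha/2}(\delta)+\alpha\hat\sigma^2m+|f(V_{\rm R}-v)|+2\|V_{\rm E}-EV_{\rm E}\|.$$

The first two terms have means at most $C\rho m/\alpha$ and $C\alpha m$. The third is at most $|a'(\xi-E\xi)|+N(\delta)$ for a fixed $a\in\mathscr A$, so its mean is at most $C(s+\rho m)$. The fourth has mean at most $Cs$, by (3.7) and (3.1). □

PROOF OF THEOREM 4. Put $\sigma_i=|e_i|$. Since $F$ is symmetric, the conditional law of the errors given $\sigma$ is that of the model $e_i=\sigma_i\varepsilon_i$.

The event $\{N_0(\xi)\ge t\}$ depends on $\sigma$ alone. Its intersection with $\{\|T-\bar\xi L^{-1}\|>t_0\}$ has probability at most $p_0$. So there is a value of $\sigma$, with coordinates in the support of $|e_1|$, for which

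$$N_0(\xi)\ge t\quad\text{and}\quad P(\|T-\bar\xi L^{-1}\|>t_0\mid\sigma)\le p_0/p.$$

In the model with this $\sigma$ we have $\xi_i=\sigma_i^2$, and thus $\|v-\bar\xi L^{-1}\|=N_0(\xi)\ge t$. The triangle inequality finishes the proof. □

PROOF OF THEOREM 5. Assume (i). Then sequences satisfying (3.3) exist, and we take any one of them. Since $\rho/\alpha^2\le\rho^{1/3}\to0$, Theorem 3(i) gives $P(V_{\rm A}=V_{\rm E})\to1$ under every homogeneous law.

Lemma 1(ii) gives $E\tau(\xi)^2\le C\alpha^2M^2$. By (3.11), uniformly on $\mathscr P$,

$$q_{\alpha/2}(\xi)\le\mu(\xi)+o_p(M)=O_p(M).\tag{3.12}$$

Also $\|V_{\rm R}-v\|=O_p(M)$ by (3.1) and Theorem 2(ii), and $EU\le Cs+o(M)$. Theorem 3(ii) now yields (ii).

If $s=o(M)$, then $U=o_p(M)$. Moreover $\mu(\xi)=N_0(\xi_\pi)+o_p(M)$, and

$$|N_0(\xi_\pi)-N(\xi_\pi-E\xi_\pi)|\le|\bar\xi-E\bar\xi|\,s\sqrt n=O_p(s).$$

Together with (3.12), this proves (3.4).

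Clearly (ii) implies (iii). Suppose finally that (iii) holds but that $s_0\ge cM$ along a subsequence, for some $c>0$. We work along this subsequence. Let $F$ be the symmetric law under which $e_1^2$ is uniform on $\{1/2,1\}$. It belongs to $\mathscr F$ because $\zeta_1\ge1$. Since $h\to0$, Theorem 2(i) gives $\|T-\bar\xi L^{-1}\|=o_p(M)$ under $P_F$.

Choose $a\in\mathscr A_0$ with $|a|=s_0$. Then $N_0(\xi)\ge a'\xi$, and $a'\xi$ has the law of $a'\varepsilon/4$. Since $|a|_\infty\le\max d_i\le b=o(s_0)$, the central limit theorem gives, for every $x>0$,

$$\liminf P_F(N_0(\xi)\ge(x+1)M)\ge1-\Phi(4(x+1)/c)>0.$$

Apply Theorem 4 with $t=(x+1)M$ and $t_0=M$. Then $p_0/p\to0$. The resulting models have errors bounded by 1, so they lie in $\mathscr P$. Hence $\sup_{\mathscr P}P(\|T-v\|\ge xM)\to1$ for every $x$, contrary to (iii). □

PROOF OF THEOREM 6. Here $M^2=m^2E\zeta_1^2$ and $\max d_i\le s_0\le s=o(m)$. So $b=o(M)$ by (3.5), and Theorem 5 applies.

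Let $\Lambda$ be the Gram matrix of the $w_i$. It has trace $m^2$ and largest eigenvalue $s^2$, and

$$N(\xi-E\xi)^2=(\xi-E\xi)'\Lambda(\xi-E\xi).$$

The off-diagonal part of this form has mean 0 and variance at most $C\operatorname{tr}\Lambda^2\le Cs^2m^2=o(m^4)$. In the diagonal part, the weights $\Lambda_{ii}/m^2$ sum to 1 and are at most $s^2/m^2\to0$. The variables $(\xi_i-E\xi_i)^2$ are independent and uniformly integrable over $\mathscr F$. The weak law of large numbers therefore gives, uniformly on $\mathscr P$,

$$N(\xi-E\xi)^2=\sum\Lambda_{ii}\operatorname{Var}\xi_i+o_p(m^2).\tag{3.13}$$

With Theorem 2(ii), this proves (ii). It also shows that $\|V_{\rm R}-v\|\le(\kappa+o_p(1))m$ uniformly on $\mathscr P$.

By (3.9), $\mu(\xi)^2/m^2$ is at most the sample variance of the $\xi_i$. By the same weak law, that variance is $\kappa_{\bar F}^2+o_p(1)$, where $\bar F$ is the average of the $n$ error laws. Since $\mathscr F$ is convex, $\kappa_{\bar F}\le\kappa$. Theorem 3(ii) and (3.12) now give the first claim in (i). The second follows from $P(V_{\rm A}=V_{\rm E})\to1$, (3.7) and (3.1).

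For (iii), let $\zeta_1=K$. Then $\kappa=K/2$, and this value is attained by the symmetric law $F$ with $e_1^2$ uniform on $\{0,K\}$. Under $P_F$, (3.13) gives

$$N_0(\xi)=N(\xi-E\xi)+O_p(s)=(\kappa+o_p(1))m,$$

and Theorem 2(i) gives $\|T-\bar\xi L^{-1}\|=o_p(m)$. Apply Theorem 4 with $t=(\kappa-\lambda_n)m$ and $t_0=\lambda_nm$, where $\lambda_n\to0$ so slowly that $p\to1$ and $p_0\to0$. □

REMARK 1. The robustness of $V_{\rm A}$ refers to the seminorm used in its construction. A procedure built on the Frobenius norm need not keep the type R rate for each single contrast. By Theorem 5, applied to that contrast, no procedure that equals $V_{\rm E}$ with probability tending to one under homogeneous laws can do so, if the contrast satisfies the Lindeberg condition and its factor $D$ stays away from zero.

REMARK 2. Theorems 5 and 6 require $h\to0$. When $k$ is proportional to $n$ and the leverages are comparable, Theorem 2(iii) rules out the type R representation in mean square for estimators based on the residuals, although consistent robust estimators may still exist. We do not know whether the criterion of Theorem 5 remains valid there. Nor have we studied the coverage of confidence regions based on $V_{\rm A}$.
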